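# A Short Convergence Proof for Inertial Quadratic Majorization Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite length of an inertial method is usually proved by applying the Kurdyka–Łojasiewicz (KL) inequality to a potential function in twice as many variables. Heng and Wang (2025) take this route to their global convergence theorem for Quadratic Majorization Minimization with Extrapolation (QMME). In this paper, we prove that theorem in full by an integral test. The step lengths are, up to a constant, the areas of disjoint rectangles, and the KL inequality for the objective places these rectangles under the graph of an integrable function. The estimate behind this argument also gives linear convergence for kernel regularized learning in a few lines. In an appendix, a separate geometric argument shows that the theorem remains true without the KL property and without a bounded optimal set.

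**Keywords:** Quadratic Majorization, Inertial Methods, Kurdyka–Łojasiewicz Inequality, Finite Length, Self-Contracted Sequences

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, and suppose that a fixed symmetric positive definite matrix $H$ satisfies

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_H^2\qquad\text{for all }x,y\in\mathbb R^n,\tag{1}$$

where $\|x\|_H^2=x^\top Hx$. The QMME method of Heng and Wang (2025) extrapolates from the last two iterates and then minimizes this upper bound:

$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=y^k-H^{-1}\nabla f(y^k).\tag{2}$$

Restarts keep the coefficients $\beta_k$ bounded away from 1. Their main theorem states that if $f$ is a KL function with a nonempty bounded optimal set, then the iterates have finite length and converge to a minimizer.

### 1.1 Contributions

The proof of Heng and Wang works with the potential $E(x,y)=f(x)+\frac12\|x-y\|_H^2$. After establishing descent, it bounds $\nabla E$ through cocoercivity of $\nabla f$, shows that $E$ is constant on the limit set, invokes the uniform KL lemma, and solves a recursion between consecutive step lengths. It also needs the KL property to pass from $f$ to $E$, a step left implicit there.

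We replace these steps with one estimate. If $s_k$ is the combined length of two consecutive steps, then

$$c\sum_{i\ge k}s_i^2\le\max\{f(y^k)-\min f,\ s_k^2\}$$

for a constant $c>0$. At $y^k$ the gradient is given exactly by (2), so the KL inequality for $f$ applies there directly. The results are as follows.

- Theorem 4 is the global convergence theorem of Heng and Wang, with its original hypotheses and conclusions. Its proof rests on two elementary lemmas. The only result it quotes is a textbook fact about level sets of convex functions.
- Theorem 7 and Appendix B recover their linear convergence theorem and their composite extension from the same estimate.
- Theorem 6 removes both the KL and the boundedness hypotheses. Its proof is longer, and Theorem 4 does not depend on it.

### 1.2 Related Works

**KL Analysis of Inertial Methods.** The standard framework is that of Attouch et al. (2013) and Bolte et al. (2014). Ochs et al. (2014) and Wen et al. (2018) adapted it to inertial methods through a potential such as $E$, and Heng and Wang follow the latter paper. Rules for transferring the KL property to such potentials come from Li and Pong (2018) and Wang and Wang (2021).

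The closest proof that we know is that of Josz et al. (2023), for semialgebraic objectives and constant momentum. It already pairs consecutive steps and compares the derivative of the desingularizing function with $t^{-1/2}$, and we use both ideas. It still constructs a desingularizing function for a potential and bounds the gradient of that potential. Qiu et al. (2024) give another KL framework for methods that do not decrease the objective.

**Tail Estimates.** The idea of deducing integrability from a bound on the tail of a squared quantity comes from evolution equations. Feireisl and Simondon (2000) use a lemma of this kind, with power-type bounds that need hold only on a subset of times. Our integral test is a discrete counterpart for general desingularizing functions.

**Convexity and Self-Contracted Curves.** Convergence of the iterates for $\sup_k\beta_k<1$ is known without the KL property (Johnstone and Moulin, 2016, Corollary 1), by a method going back to Alvarez and Attouch (2001). The substance of Theorems 4 and 6 is therefore finite length.

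Without inertia, finite length follows from self-contractedness (Manselli and Pucci, 1991; Daniilidis et al., 2015; Böhm and Daniilidis, 2020). Appendix A adapts the width argument of that literature, in the relaxed form of Daniilidis et al. (2018). We are not aware of an earlier proof of Theorem 6. By contrast, Ryu (2026) shows that the Nesterov flow, whose damping vanishes, can have infinite length on a convex $C^1$ function.

### 1.3 Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm and $\langle x,y\rangle_H=x^\top Hy$. The extreme eigenvalues of $H$ are $\sigma_{\min}(H)$ and $\sigma_{\max}(H)$. We put $\kappa=\sqrt{\sigma_{\max}(H)}$, so that $\|Hx\|\le\kappa\|x\|_H$. The symbol $\partial$ denotes the convex subdifferential.

Section 2 contains the complete proof of the main theorem. Section 3 treats kernel regularized learning, and Section 4 concludes. Appendix A proves Theorem 6, and Appendix B covers composite objectives.

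## 2 Algorithm and Convergence Analysis

> **Algorithm 1** (QMME; Heng and Wang, 2025). Choose $x^1=x^0\in\mathbb R^n$ and an integer restart period $P\ge2$, and set $l=1$. For $k=1,2,\dots$:
>
> 1. Compute $y^k$ and $x^{k+1}$ from (2) with $\beta_k=l/(l+2)$.
> 2. Increase $l$ by one.
> 3. If $f(x^{k+1})>f(x^k)$ or $l=P$, set $l=1$.

The only property of the coefficients that we use is $0\le\beta_k\le\beta$ for some $\beta<1$. Algorithm 1 has it with $\beta=(P-1)/(P+1)$. All results below hold for every sequence (2) with this property, under the following standing assumption.

**Assumption 1.** *The function $f$ is convex and differentiable, satisfies (1), and has a nonempty set $\mathcal X$ of minimizers.*

Subtracting a constant, we take $\min f=0$. For $k\ge1$ define

$$d_k=\|x^k-x^{k-1}\|_H,\qquad s_k=d_k+d_{k+1},\qquad T_k=c\sum_{i\ge k}s_i^2,\qquad\text{where } c=\frac{1-\beta^2}{12}.$$

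The triangle inequality and the identity $\nabla f(y^k)=H(y^k-x^{k+1})$ give

$$\|y^k-x^k\|_H\le s_k,\qquad\|y^k-x^{k+1}\|_H\le s_k,\qquad\|\nabla f(y^k)\|\le\kappa s_k.\tag{3}$$

The first lemma is the classical three-point inequality (see Beck and Teboulle, 2009).

**Lemma 1.** *For all $k\ge1$ and $z\in\mathbb R^n$,*

$$2\big(f(x^{k+1})-f(z)\big)\le\|y^k-z\|_H^2-\|x^{k+1}-z\|_H^2.\tag{4}$$

**Proof.** Bound $f(x^{k+1})$ from above by (1) and $f(z)$ from below by convexity, both at the point $y^k$. This gives

$$f(x^{k+1})-f(z)\le\langle\nabla f(y^k),x^{k+1}-z\rangle+\tfrac12\|y^k-x^{k+1}\|_H^2.$$

Substitute $\nabla f(y^k)=H(y^k-x^{k+1})$ and complete the square. ∎

**Lemma 2.** *For all $m>k\ge1$,*

$$3c\sum_{i=k}^{m-1}s_i^2\le2\big(f(x^{k+1})-f(x^m)\big)+s_k^2.\tag{5}$$

*Consequently,*

$$T_k\le\max\{f(x^{k+1}),s_k^2\}\le\max\{f(y^k),s_k^2\}.\tag{6}$$

**Proof.** At step $i$, the choice $z=x^i$ in (4) gives $2(f(x^{i+1})-f(x^i))\le\beta^2d_i^2-d_{i+1}^2$. Sum over $k<i<m$ and write $S=\sum_{i=k}^md_i^2$ to obtain

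$$2\big(f(x^m)-f(x^{k+1})\big)\le\beta^2S-(S-d_k^2-d_{k+1}^2)\le s_k^2-12cS.$$

Since $\sum_{i=k}^{m-1}s_i^2\le4S$, this proves (5). Using $f(x^m)\ge0$ and letting $m\to\infty$ gives the first inequality in (6). The second follows from (4) with $z=y^k$. ∎

The main theorem has two further hypotheses.

**Assumption 2.** *The set $\mathcal X$ is bounded.*

If one nonempty level set of a proper closed convex function is bounded, then all of its level sets are bounded (Rockafellar, 1970, Corollary 8.7.1). Under Assumption 2, every set $\{f\le\alpha\}$ is therefore bounded.

**Definition 3 (KL Property).** A proper closed convex function $h$ has the *KL property* at $\hat x\in\operatorname{dom}\partial h$ if there are an open set $\mathcal O\ni\hat x$, a number $a\in(0,\infty]$, and a continuous concave function $\phi:[0,a)\to[0,\infty)$ with $\phi(0)=0$, of class $C^1$ with $\phi'>0$ on $(0,a)$, such that

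$$\phi'\big(h(x)-h(\hat x)\big)\operatorname{dist}(0,\partial h(x))\ge1\qquad\text{whenever }x\in\mathcal O\text{ and }0<h(x)-h(\hat x)<a.$$

We call $\mathcal O$ a *KL neighborhood* of $\hat x$. A *KL function* has this property at every point of $\operatorname{dom}\partial h$.

**Theorem 4 (Heng and Wang, 2025).** *Suppose that Assumptions 1 and 2 hold and that $f$ is a KL function. Let $E(x,y)=f(x)+\frac12\|x-y\|_H^2$. Then:*

*(i) $\operatorname{dist}\big((0,0),\partial E(x^k,x^{k-1})\big)\to0$.*

*(ii) $\sum_{k\ge1}\|x^k-x^{k-1}\|_H<\infty$, and $x^k$ converges to a minimizer, hence a stationary point, of $f$.*

**Proof.** By (6), $T_1$ is finite, so $T_k\to0$ and $s_k\to0$. By (5) with $k=1$, the values $f(x^m)$ are bounded above. Hence $\{x^k\}$ is bounded, and so is $\{y^k\}$. For $z\in\mathcal X$, convexity and (3) give

$$0\le f(y^k)\le\langle\nabla f(y^k),y^k-z\rangle\to0.\tag{7}$$

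Thus every accumulation point of $\{y^k\}$ lies in the compact set $\mathcal X$. Cover $\mathcal X$ by finitely many KL neighborhoods of its points. Their union contains $y^k$ for all large $k$.

To prove $\sum_ks_k<\infty$, it therefore suffices to fix one of these neighborhoods $\mathcal O$, with its data $a$ and $\phi$, and to sum over

$$I=\{k\ge k_0:\ y^k\in\mathcal O,\ s_k>0\}.$$

Here $k_0$ is so large that $T_k<a$ and $f(y^k)<a$ for all $k\ge k_0$.

Let $k\in I$ and $0<t<T_k$. By (6), either $t<s_k^2$ or $t<f(y^k)$. In the second case, the KL inequality, the concavity of $\phi$, and (3) give

$$1\le\phi'(f(y^k))\,\|\nabla f(y^k)\|\le\kappa\,\phi'(t)\,s_k.$$

In both cases,

$$\frac1{s_k}\le\frac1{\sqrt t}+\kappa\phi'(t).\tag{8}$$

The intervals $(T_{k+1},T_k)$ are disjoint and have lengths $cs_k^2$. Integrating (8) over them yields

$$c\sum_{k\in I}s_k=\sum_{k\in I}\int_{T_{k+1}}^{T_k}\frac{dt}{s_k}\le\int_0^{T_{k_0}}\Big(\frac1{\sqrt t}+\kappa\phi'(t)\Big)dt=2\sqrt{T_{k_0}}+\kappa\phi(T_{k_0})<\infty.$$

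Hence $\sum_kd_k\le\sum_ks_k<\infty$. The sequences $x^k$ and $y^k$ therefore converge to a common limit, which is a minimizer by (7). This proves (ii).

Taking $y=x-H^{-1}\nabla f(x)$ in (1) gives $\nabla f(x)^\top H^{-1}\nabla f(x)\le2f(x)$, so $\nabla f(x^k)\to0$. The only element of $\partial E(x^k,x^{k-1})$ is

$$\big(\nabla f(x^k)+H(x^k-x^{k-1}),\ -H(x^k-x^{k-1})\big),$$

and it tends to zero. This proves (i). ∎

**Remark 5.** The rectangle with base $(T_{k+1},T_k)$ and height $1/s_k$ has area $cs_k$, and (8) places it under an integrable graph. The bases are disjoint for any set of indices. For this reason each KL neighborhood can be treated separately, however often the iterates leave and re-enter it, and no common desingularizing function is needed. The proof never compares the gradients at two different points, and $E$ appears only because statement (i) mentions it.

Smooth convex functions need not have the KL property (Bolte et al., 2010). Inequalities (4) and (5) are nevertheless enough to give finite length.

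**Theorem 6.** *Conclusions (i) and (ii) of Theorem 4 hold under Assumption 1 alone.*

**Proof.** See Appendix A. ∎

## 3 Application to Kernel Regularized Learning

Heng and Wang apply QMME to objectives of the form

$$f(x)=\sum_i\ell\big(b_i,(KG^\top x)_i\big)+\frac\lambda2\,x^\top GKG^\top x.$$

Here $K$ is a kernel matrix, $G$ is a sketching matrix, and $\ell$ is a convex differentiable loss for which (1) holds. If $\lambda>0$ and $GKG^\top$ is positive definite, then $f$ is strongly convex with modulus $\mu=\lambda\sigma_{\min}(GKG^\top)$. They obtain local linear convergence by computing a desingularizing function for $E$. Estimate (6) gives it directly, from the first iteration on.

**Theorem 7.** *Suppose that Assumption 1 holds and that $f$ is $\mu$-strongly convex, with minimizer $\bar x$. Put $Q=\max\{1,\kappa^2/(2\mu)\}$ and $\eta=\sqrt{1-c/Q}\in(0,1)$. Then, for all $k\ge1$,*

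$$\|x^k-\bar x\|_H\le\frac{\sqrt{T_1/c}}{1-\eta}\,\eta^{k-1}.$$

**Proof.** With the normalization $\min f=0$, strong convexity gives $f(y^k)\le\|\nabla f(y^k)\|^2/(2\mu)$. By (3) and (6), $T_k\le Qs_k^2$, so

$$T_{k+1}=T_k-cs_k^2\le\eta^2T_k.$$

Hence $d_{k+1}\le s_k\le\sqrt{T_1/c}\,\eta^{k-1}$. The iterates therefore converge, and the limit is $\bar x$ because $f(y^k)\to0$. Summing the geometric series gives the bound. ∎

## 4 Conclusion

The global convergence theorem for QMME follows from the tail estimate (6) and an integral test. Under strong convexity, the same estimate becomes a contraction. The KL hypothesis makes the proof short, but Theorem 6 shows that the conclusion does not depend on it. For convex objectives that attain their minimum, this answers the call in the conclusion of Heng and Wang (2025) for a theory with assumptions weaker than KL.

## Appendix A. Additional Proofs

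This appendix proves Theorem 6 and uses only Assumption 1. All norms, inner products, and unit vectors in it refer to $\langle\cdot,\cdot\rangle_H$, and we drop the subscript.

### A.1 Two Lemmas

The first lemma shows that, seen from $x^k$, two distant later iterates make an angle not much larger than a right angle. Its recursion for $\delta_i$ is that of Alvarez and Attouch (2001), applied here to a later iterate as well as to a minimizer.

**Lemma 8.** *The sequence $\{x^k\}$ is bounded. Moreover, let $C=2/(c(1-\beta))$, let $1\le k<j\le m$, and put $R=\|x^k-x^m\|$. Then*

$$\sum_{i=k}^{m-1}s_i^2\le Cs_k(R+s_k),\tag{9}$$

$$\langle x^k-x^j,\ x^k-x^m\rangle\ge-Cs_k(R+s_k).\tag{10}$$

**Proof.** We use the elementary bound $\|p\|^2-\|q\|^2\le2\|p\|\,\|p-q\|$. Together with (3) and (4), it gives $2(f(x^{k+1})-f(x^m))\le2(R+s_k)s_k$. Then (5) yields

$$c\sum_{i=k}^{m-1}s_i^2\le s_k(R+s_k),\tag{11}$$

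which implies (9).

Now let $z$ be either a minimizer or the point $x^m$. In both cases

$$2\big(f(z)-f(x^{i+1})\big)\le s_i^2\qquad\text{for }1\le i<m,$$

where the second case follows from (5). Put $h_i=\|x^i-z\|^2$ and $\delta_i=\max\{h_i-h_{i-1},0\}$. Substituting the identity

$$\|y^i-z\|^2=h_i+\beta_i(h_i-h_{i-1})+\beta_i(1+\beta_i)d_i^2$$

into (4) gives $\delta_{i+1}\le\beta\delta_i+3s_i^2$ for $1\le i<m$. Summing over $k\le i<m$, we obtain

$$(1-\beta)(h_j-h_k)\le(1-\beta)\sum_{i=k+1}^m\delta_i\le\delta_k+3\sum_{i=k}^{m-1}s_i^2.\tag{12}$$

Take $z\in\mathcal X$, $k=1$, and $j=m$. Since $T_1<\infty$, (12) shows that $\{x^m\}$ is bounded.

Next take $z=x^m$. Then $\delta_k\le2Rs_k$, so by (11) and $2\le1/c$, the right side of (12) is at most $(4/c)s_k(R+s_k)$. On the left side,

$$h_j-h_k=\|x^k-x^j\|^2-2\langle x^k-x^j,x^k-x^m\rangle\ge-2\langle x^k-x^j,x^k-x^m\rangle.$$

This proves (10). ∎

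The second lemma is a standard tool in the study of self-contracted curves (compare Daniilidis et al., 2018).

**Lemma 9.** *Let $\theta=(2n+2)^{-1/2}$, and let $U$ be a finite set of unit vectors such that every unit vector lies within $\theta/2$ of a point of $U$. If $V$ is a nonempty set of unit vectors with $\langle v,v'\rangle\ge-\theta^2$ for all $v,v'\in V$, then some $u\in U$ satisfies $\langle u,v\rangle\ge\theta/2$ for all $v\in V$.*

**Proof.** By Carathéodory's theorem, each point of the convex hull of $V$ is a convex combination $\sum_{i=0}^n\alpha_iv_i$ of points of $V$. Its squared norm is at least

$$\sum_{i=0}^n\alpha_i^2-\theta^2\ge\frac1{n+1}-\theta^2=\theta^2.$$

Let $p$ be the point of least norm in the closed convex hull of $V$. Then $\|p\|\ge\theta$, and $\langle p,v\rangle\ge\|p\|^2$ for all $v\in V$. Any $u\in U$ within $\theta/2$ of $p/\|p\|$ has the required property. ∎

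### A.2 Proof of Theorem 6

Put $M=2C/\theta^2$, and note that $M\ge\theta M\ge1$. Fix an integer $N\ge4C(M+1)$ and define

$$A_k=\frac1N\sum_{i=k}^{k+N-1}s_i,\qquad W_k=\sum_{u\in U}\ \sup_{m\ge k}\,\langle u,x^m\rangle.$$

Each term of $W_k$ is nonincreasing in $k$, and it is bounded by Lemma 8. We claim that, for every $k\ge1$,

$$A_k\le\tfrac12s_k+W_k-W_{k+N}.\tag{13}$$

This is clear if $A_k\le s_k/2$, so suppose that $s_k<2A_k$. For $m\ge k+N$, write $R_m=\|x^k-x^m\|$. The Cauchy–Schwarz inequality and (9) give

$$NA_k^2\le\sum_{i=k}^{m-1}s_i^2\le2CA_k(R_m+2A_k).$$

By the choice of $N$, it follows that $R_m\ge2MA_k>Ms_k$. By (10), the unit vectors $v_m=(x^k-x^m)/R_m$ then satisfy

$$\langle v_j,v_m\rangle\ge-\frac{2Cs_k}{R_j}\ge-\frac{2C}M=-\theta^2\qquad\text{for }k+N\le j\le m.$$

Lemma 9 provides $u\in U$ such that

$$\langle u,x^k\rangle-\langle u,x^m\rangle\ge\tfrac12\theta R_m\ge\theta MA_k\ge A_k\qquad\text{for all }m\ge k+N.$$

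The term of $W$ belonging to this $u$ thus drops by at least $A_k$ between $k$ and $k+N$, and no other term increases. This proves (13).

Sum (13) over $1\le k\le J$, where $J\ge N$. Each $s_i$ with $N\le i\le J$ occurs in exactly $N$ of the averages $A_1,\dots,A_J$, so

$$\sum_{i=N}^Js_i\le\frac12\sum_{i=1}^Js_i+N\big(W_1-\inf_kW_k\big).$$

Hence $\sum_{i=1}^Js_i$ is bounded independently of $J$. The sequences $x^k$ and $y^k$ therefore converge to a common limit. In particular $\{y^k\}$ is bounded, so (7) holds and the limit is a minimizer. Statement (i) follows as in Theorem 4. ∎

## Appendix B. Generalization to Composite Optimization

Let $F=f+g$, where $f$ is convex and differentiable and satisfies (1), and $g$ is proper, closed, and convex. Assume that $\mathcal X=\operatorname{argmin}F$ is nonempty, and normalize $\min F=0$. The update becomes

$$x^{k+1}=\operatorname*{argmin}_x\ \Big\{\langle\nabla f(y^k),x\rangle+\tfrac12\|x-y^k\|_H^2+g(x)\Big\}.$$

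**Theorem 10.** *Theorems 4 and 6 hold for this iteration, with $F$ in place of $f$ in the KL hypothesis, in the definition of $E$, and in the conclusions.*

**Proof.** The first two bounds in (3) are unchanged. The optimality condition for the update is

$$v^k:=H(y^k-x^{k+1})-\nabla f(y^k)\in\partial g(x^{k+1}).$$

Adding $g(x^{k+1})-g(z)\le\langle v^k,x^{k+1}-z\rangle$ to the display in the proof of Lemma 1 gives (4) for $F$ and all $z\in\operatorname{dom}g$. Since $x^i\in\operatorname{dom}g$ for $i\ge2$, inequality (5) and the first inequality in (6) follow for $F$ as before.

A differentiable convex function that satisfies (1) with $H\preceq LI$ has an $L$-Lipschitz gradient (Nesterov, 2004, Theorem 2.1.5). Hence $w^k=\nabla f(x^{k+1})+v^k\in\partial F(x^{k+1})$ satisfies

$$\|w^k\|\le2\sigma_{\max}(H)\,\|y^k-x^{k+1}\|\le\kappa's_k,\qquad\kappa'=\frac{2\sigma_{\max}(H)}{\sqrt{\sigma_{\min}(H)}}.$$

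The proof of Theorem 4(ii) now applies with $(F,x^{k+1},w^k,\kappa')$ in place of $(f,y^k,\nabla f(y^k),\kappa)$. Lower semicontinuity of $F$ ensures that $\mathcal X$ is closed and contains the accumulation points.

The finite length argument in Appendix A uses only the definition of $y^k$, the first two bounds in (3), and inequalities (4) and (5), so it also applies. The limit is a minimizer by the composite form of (7).

In both cases, (i) holds because

$$\big(w^k+H(x^{k+1}-x^k),\ -H(x^{k+1}-x^k)\big)$$

belongs to $\partial E(x^{k+1},x^k)$ and tends to zero. ∎
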